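# Risk Sensitivity Makes Learning Easier without Rare Transitions: Minimax Sample Complexity under Recursive Entropic Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning in finite discounted MDPs under the recursive entropic risk measure (ERM) with parameter $\beta$, given a generative model. Mortensen and Talebi showed that the worst-case sample complexity is exponential in $|\beta|H$, where $H=1/(1-\gamma)$. Their hard instances have exponentially rare transitions. We determine how far their bounds can be improved when every nonzero transition probability is at least $p$. For sufficiently long horizons, we obtain the minimax sample complexity of policy learning up to one logarithmic factor, jointly in $S,A,H,\beta,p,\varepsilon$ and for both signs of $\beta$. The effect of risk sensitivity is reversed. For fixed $p$ and $S\ge\sqrt H$, the leading term is
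$$\frac{SAH^2}{\varepsilon^2}\min\Big\{H,\ \frac1{|\beta|},\ \frac1{\beta^2}\Big\},$$
so any fixed nonzero risk parameter saves a factor of order $H$ over risk-neutral learning. The unmodified plug-in algorithm attains the rate. The same rate is optimal for value learning when $|\beta|\ge p$.

## 1 Introduction

A risk-sensitive agent in reinforcement learning (RL) ranks uncertain outcomes by a risk measure in place of their mean. Applying the ERM at every step of a discounted Markov decision process (MDP) gives an objective with Bellman equations and stationary optimal policies. A basic question is how the risk parameter affects the amount of data needed to learn.

Mortensen and Talebi [1] answered this question in the worst case. Write $b=|\beta|$. They proved a lower bound of order $SAe^{bH}/(b^2\varepsilon^2)$, and upper bounds with exponential factor $e^{2bH}$ for a plug-in algorithm, MB-RS-QVI. Bahrami, Mortensen and Talebi [2] reduced that factor to $e^{bH}$. Experiments in [1] on RiverSwim, where the required sample size grows between $\beta=0$ and $\beta=1.25$, suggest that risk sensitivity is also costly in ordinary MDPs.

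These two pieces of evidence concern different kinds of MDPs. The lower bound uses transitions of probability about $e^{-bH}$, whereas the probabilities in RiverSwim are fixed constants. We therefore study the class $\mathbb M_p$ of MDPs whose transition probabilities lie in $\{0\}\cup[p,1]$.

### 1.1 Main Contributions and Paper Organization

Define
$$
\ell=\log\Big(e+\frac bp\Big),\qquad
\Psi=\begin{cases}\min\{H,\ 1/b,\ S^2/p\},& b\le p,\\[1mm] \dfrac1{p(b+\ell)^2},& b>p.\end{cases}
$$
We show that the minimax sample complexity of policy learning on $\mathbb M_p$ is
$$
\widetilde\Theta\bigg(SA\Big(\frac{H^2\Psi}{\varepsilon^2}+\frac1p\Big)\bigg).
$$
The upper bound (Theorem 1) holds for all parameters and also covers value learning. The lower bound (Theorem 2) applies to adaptive algorithms and to every accuracy up to a constant fraction of $H$. It requires $S\gtrsim\log(1/p)$ and $H\gtrsim1+\ell/(b+p)$. Theorem 3 gives a lower bound for value learning that matches when $b\ge p$.

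| Class and regime | Upper bound | Lower bound |
|---|---|---|
| All MDPs | $\min\{S,H^2\}H^2e^{bH}/b^2$ [2] | $e^{bH}/b^2$ [1] |
| $\mathbb M_p$, $b\le1/H$ | $H^3$ | $H^3$ |
| $\mathbb M_p$, $1/H<b\le p$ | $H^2/b$ | $H^2/b$ |
| $\mathbb M_p$, $b>p$ | $H^2/(p(b+\ell)^2)$ | $H^2/(p(b+\ell)^2)$ |

*Table 1. Coefficient of $SA/\varepsilon^2$ for policy learning, up to a logarithmic factor. The first row is for $bH\ge2$. The other rows assume the conditions of Theorem 2 and $S^2\ge pH$.*

Sections 2–4 cover related work, the setting and the algorithm. Sections 5 and 6 state and prove the upper bound. Section 7 presents the lower bounds, and Section 8 concludes. The appendices contain the remaining proofs.

## 2 Related Work

**Risk-neutral discounted RL.** The minimax rate over all MDPs is $\widetilde\Theta(SAH^3/\varepsilon^2)$ [3, 4, 5]. The standard hard instance [3] has transitions of probability about $1/H$, so for fixed $p$ and large $H$ it lies outside $\mathbb M_p$. We use the leave-one-out method of Agarwal, Kakade and Yang [4], in the state–action form of Li et al. [5]. The entry $S^2/p$ in $\Psi$ comes from an ERM version of the multiplicative perturbation bounds of O'Cinneide [6] and Solan [7].

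**Risk-sensitive RL.** The closest works are [1, 2], whose bounds are exponential in $bH$ even on $\mathbb M_p$. Recursive optimized certainty equivalents are treated in [8], and finite-horizon ERM in [9]. Deng, Khan and Zou [10] obtain the rate $SA/p$ for worst-path RL, which corresponds to $\beta\to\infty$ here.

**Robust RL.** The smallest transition probability is a standard parameter for MDPs with Kullback–Leibler (KL) uncertainty sets [11, 12]. Wang et al. [13] give nearly matching bounds for that problem when $p\ge1/H$. Those models fix a KL radius at each step. ERM instead fixes the price of KL divergence, and the resulting radius depends on the value function. Shi et al. [14] observed that total-variation robustness can reduce sample complexity. Our result is a counterpart for an objective that is exponentially harder than the mean on unrestricted MDPs.

## 3 Background

**Notations.** We write $\|\cdot\|$ for the max-norm and $x_\pm=\max\{\pm x,0\}$, and set $1/0=\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

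### 3.1 Entropic Risk Preferences

Let $u_\beta(x)=(1-e^{-\beta x})/\beta$, with $u_0(x)=x$. For a distribution $P$ on a finite set, define
$$\rho_\beta(v;P)=u_\beta^{-1}\big(\mathbb E_P\,u_\beta(v)\big).$$
For $\beta\neq0$ this equals $-\beta^{-1}\log\mathbb E_Pe^{-\beta v}$. Positive $\beta$ is risk-averse and negative $\beta$ is risk-seeking. The map $v\mapsto\rho_\beta(v;P)$ is monotone and commutes with adding constants, so it is 1-Lipschitz.

Let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to the tilted law proportional to $e^{-tv}P$. Then $\rho_\beta(v;P)=\int_0^1\mathbb E_{x\beta}[v]\,dx$, and hence
$$-\partial_\beta\rho_\beta(v;P)=\int_0^1x\operatorname{Var}_{x\beta}(v)\,dx\ \ge 0.\tag{1}$$

### 3.2 Discounted MDPs and Value Functions

An MDP has $S$ states, $A$ actions, rewards $R(s,a)\in[0,1]$, transition laws $P_{s,a}$ and discount factor $\gamma\in(0,1)$. Write $\rho_{s,a}(v)=\rho_\beta(v;P_{s,a})$. As in [1], the policies to be learned are stationary and deterministic. The value $V^\pi\in[0,H]^S$ is the fixed point of the monotone $\gamma$-contraction
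$$(J_\pi v)(s)=R(s,\pi(s))+\gamma\rho_{s,\pi(s)}(v).$$
The optimal values satisfy $Q^*(s,a)=R(s,a)+\gamma\rho_{s,a}(V^*)$ and $V^*(s)=\max_aQ^*(s,a)$, and some policy $\pi^*$ attains $V^*$.

For a constant $\xi\ge0$, iterating $J_\pi$ from $v\mp H\xi$ gives the comparison principle
$$v\le J_\pi v+\xi\ \Rightarrow\ v\le V^\pi+H\xi,\qquad v\ge J_\pi v-\xi\ \Rightarrow\ v\ge V^\pi-H\xi.\tag{2}$$

### 3.3 Learning Performance

The learner knows $R,\gamma,\beta$ and $p$. It makes at most $T$ calls to the generative model, possibly adaptively and at random. A call at $(s,a)$ returns an independent draw from $P_{s,a}$.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-policy-correct* on $\mathbb M_p$ if, on every MDP in the class, its output $\pi$ satisfies $\|V^*-V^\pi\|\le\varepsilon$ with probability at least $1-\delta$. It is *$(\varepsilon,\delta)$-value-correct* if its output $Q$ satisfies $\|Q^*-Q\|\le\varepsilon$ with that probability.

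## 4 Model-Based ERM Q-Value Iteration

MB-RS-QVI [1] draws $N$ samples from each pair, so that $T=NSA$, and forms the empirical laws $\widehat P_{s,a}$. Hats denote quantities in the empirical MDP. Starting from $Q_0=0$, the algorithm iterates
$$Q_{j+1}(s,a)=R(s,a)+\gamma\widehat\rho_{s,a}\big(\max_{a'}Q_j(\cdot,a')\big).$$
It returns $Q_K$ and a greedy policy $\pi_K$. By contraction, $\|Q_K-\widehat Q^*\|\le\gamma^KH$.

## 5 Sample Complexity Analysis of MB-RS-QVI

**Theorem 1 (Sample complexity, value and policy learning).** There is a universal constant $C$ with the following property. Let $\beta\in\mathbb R$, $p\in(0,1]$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. If
$$N\ge C\Big(\frac{H^2\Psi}{\varepsilon^2}+\frac1p\Big)\log\frac{2SAH^2}{\varepsilon\delta},\qquad K\ge H\log\frac{22H^2}{\varepsilon},$$
then MB-RS-QVI is both $(\varepsilon,\delta)$-value-correct and $(\varepsilon,\delta)$-policy-correct on $\mathbb M_p$.

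**Remark 1.** Every MDP belongs to some $\mathbb M_p$, and $\Psi\le\max\{H,1/p\}$. On a fixed MDP, one sample size therefore suffices whatever the value of $\beta$, and the bound tends to $\widetilde O(SA/p)$ as $|\beta|\to\infty$. The cost may rise over some range of $\beta$, as in the RiverSwim experiment of [1], but it cannot grow without bound.

**Remark 2.** Fix $\beta\ne0$ and let $H$ be large. The hard instances of [1] lie in $\mathbb M_p$ with $p=e^{-bH}/2$. For this $p$ we have $\ell\asymp bH$ and $H^2\Psi\asymp e^{bH}/b^2$. Thus the lower bounds of [1] are optimal on that class, up to a logarithm.

## 6 Proofs: Sample Complexity Upper Bounds

The idea is to bound sampling error by a small change of the risk parameter. Such a change amounts to slightly distorting the scale on which values are measured, and the Bellman equation is stable under these distortions. This replaces the variance identities used in risk-neutral analyses.

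Throughout, $0<\theta\le1/2$. A *$\theta$-distortion* is a map $\phi:[0,H]\to\mathbb R$ such that $\phi(0)=0$ and $x\mapsto\phi(x)-x$ is $\theta$-Lipschitz. It is increasing and 2-Lipschitz, and it moves each point by at most $\theta H$. For $v\in[0,H]^S$, $\theta$-distortions $\phi_\pm$ and $\kappa\ge0$, consider the conditions
$$\rho_{s,a}(\phi_+\circ v)\ge\phi_+(\widehat\rho_{s,a}(v))-\kappa,\qquad \rho_{s,a}(\phi_-\circ v)\le\phi_-(\widehat\rho_{s,a}(v))+\kappa.\tag{3}$$

**Lemma 1 (Stability under distortion).** Suppose (3) holds at all pairs $(s,\pi(s))$, and let $\xi\ge0$.

1. If $v\le\widehat J_\pi v+\xi$, then $V^\pi\ge v-H(\kappa+2\xi+3\theta)$.
2. If $v\ge\widehat J_\pi v$, then $V^\pi\le v+H(\kappa+3\theta)$.

*Proof.* Let $\phi$ be a $\theta$-distortion and $\psi(x)=\phi(x)-x$. For $r\in[0,1]$ and $x\in[0,H]$,
$$|\phi(r+\gamma x)-r-\gamma\phi(x)|=|\psi(r+\gamma x)-\psi(x)+\psi(x)/H|\le\theta|r-x/H|+\theta\le2\theta.$$
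Taking $r=R(s,\pi(s))$ and $x=\widehat\rho_{s,\pi(s)}(v)$ gives, in the first case,
$$\phi_+\circ v\le J_\pi(\phi_+\circ v)+\kappa+2\xi+2\theta.$$
Now apply (2) and $\|\phi_+\circ v-v\|\le\theta H$. The second case is symmetric. ∎

**Lemma 2 (Changing the risk parameter).** Suppose that either (i) $b>0$ and $|\beta'-\beta|\le\theta b$, or (ii) $bH\le1$ and $|\beta'-\beta|\le\theta/(8H)$. Then some $\theta$-distortion $\phi$ satisfies
$$\rho_\beta(\phi\circ v;P)=\phi(\rho_{\beta'}(v;P))\qquad\text{for all }P\text{ and }v\in[0,H]^S.$$

*Proof.* In case (i), take $\phi(x)=\beta'x/\beta$. In case (ii), take $\phi=u_\beta^{-1}\circ u_{\beta'}$. The quantity
$$e^{\beta'x}\big(1-\beta u_{\beta'}(x)\big)=1+(\beta'-\beta)\int_0^xe^{\beta't}\,dt$$
is within $\theta/2$ of 1, because $e^{|\beta'|H}\le4$. So $\phi$ is well defined. Its derivative is the reciprocal of this quantity, which is within $\theta$ of 1. In both cases the identity follows from the definition of $\rho$. ∎

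The next two lemmas are proved in Appendix A. Let $\Psi_0$ be $\Psi$ with the entry $S^2/p$ deleted from the minimum.

**Lemma 3 (Sampling error as a shift of $\beta$).** There is $\lambda\ge0$, depending only on $(\beta,H,p,\theta)$, such that Lemma 2 applies to $\beta'=\beta\pm\lambda$ and the following holds. Fix $v\in[0,H]^S$, $L\ge1$, and a law $P$ whose nonzero entries are at least $p$. Let $\widehat P$ be built from $N\ge C_1(\Psi_0/\theta^2+1/p)L$ samples, where $C_1$ is universal. Then, with probability at least $1-2e^{-L}$,
$$\rho_{\beta+\lambda}(v;P)-\theta\le\rho_\beta(v;\widehat P)\le\rho_{\beta-\lambda}(v;P)+\theta.\tag{4}$$

**Lemma 4 (Few states).** Suppose $e^{-\eta}P\le\widehat P\le e^\eta P$ entrywise, where $\eta=\theta/(4S)$. Then for every $v\in[0,H]^S$ and every $\pi$, some $\theta$-distortions satisfy (3) with $\kappa=0$ at all pairs $(s,\pi(s))$.

### 6.1 Proof of Theorem 1

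Set $\theta=\varepsilon/(22H)$. We first show that the following holds with probability at least $1-\delta$:

(★) For every $\pi$, some $\theta$-distortions satisfy (3) at all pairs $(s,\pi(s))$, with $v=\widehat V^*$ and $\kappa=6\theta$.

If $\Psi<\Psi_0$, then $\Psi=S^2/p$. The multiplicative Chernoff bound and a union bound over the $S^2A$ entries give the hypothesis of Lemma 4, and hence (★).

Suppose instead that $\Psi=\Psi_0$, and fix $(s,a)$. For $x\in[0,H]$, replace the term $R(s,a)+\gamma\widehat\rho_{s,a}(v)$ in the empirical optimality equation by the constant $x$. Call the resulting fixed point $v_x\in[0,H]^S$. It is independent of the samples at $(s,a)$, and
$$\|v_x-v_{x'}\|\le H|x-x'|,\qquad v_{\widehat Q^*(s,a)}=\widehat V^*.$$
Apply Lemma 3 to $v_x$, conditionally on the other samples, for each $x$ in a grid of mesh $\theta/H$. Take a union bound over the grid and over all pairs. This requires only $L\lesssim\log(2SAH^2/(\varepsilon\delta))$. Since $\rho$ is 1-Lipschitz, (4) then holds for $\widehat V^*$ at every pair, with $3\theta$ in place of $\theta$. Lemma 2 with $\beta'=\beta\mp\lambda$ supplies $\phi_\pm$, which proves (★).

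Now assume (★). The choice of $K$ gives $\|Q_K-\widehat Q^*\|\le\theta$, so $\widehat V^*\le\widehat J_{\pi_K}\widehat V^*+2\theta$. Also $\widehat V^*\ge\widehat J_{\pi^*}\widehat V^*$. Lemma 1 yields
$$\widehat V^*-13H\theta\le V^{\pi_K}\le V^*\le\widehat V^*+9H\theta,$$
so $\pi_K$ is $\varepsilon$-optimal. Finally, (3) implies $|\rho_{s,a}(\widehat V^*)-\widehat\rho_{s,a}(\widehat V^*)|\le2H\theta+6\theta$ at every pair. Hence $\|Q_K-Q^*\|\le(1+8+13)H\theta=\varepsilon$. ∎

## 7 Sample Complexity Lower Bounds

**Theorem 2 (Lower bound for policy learning).** There are universal constants $c,C>0$ with the following property. Let $\beta\in\mathbb R$, $0<p\le1/6$, $A\ge2$, and
$$S\ge C\log\frac1p,\qquad H\ge C\Big(1+\frac{\ell}{b+p}\Big),\qquad0<\varepsilon\le cH.\tag{5}$$
Every $(\varepsilon,\frac1{10})$-policy-correct algorithm on $\mathbb M_p$ has
$$T\ge c\,SA\Big(\frac{H^2\Psi}{\varepsilon^2}+\frac1p\Big).$$

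**Theorem 3 (Lower bound for value learning).** Under the same conditions, every $(\varepsilon,\frac1{10})$-value-correct algorithm on $\mathbb M_p$ satisfies the same bound with $\min\{\Psi,\sqrt{\Psi/p}\}$ in place of $\Psi$. This minimum equals $\Psi$ when $b\ge p$.

Since $\ell\le1+b/p$, the horizon condition holds for every $\beta$ once $H\ge2C/p$. For fixed $\beta\ne0$ and large $H$, it allows $p$ to be as small as $e^{-c'bH}$, for a universal $c'>0$. So the matching bounds also describe how the exponential cost emerges as transitions become rare. At the other extreme, Theorems 1 and 2 give the following.

**Corollary 1.** Fix $p\le1/6$. Let $H$ be sufficiently large in terms of $p$, and let $S\ge\sqrt H$, $A\ge2$ and $\varepsilon\le cH$. Uniformly in $\beta\in\mathbb R$, the minimax sample complexity of policy learning on $\mathbb M_p$ is
$$\widetilde\Theta\bigg(SA+\frac{SAH^2}{\varepsilon^2}\min\Big\{H,\frac1{|\beta|},\frac1{\beta^2}\Big\}\bigg).$$

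In this setting value learning also becomes strictly easier. It needs order $SAH^{5/2}/\varepsilon^2$ samples or more when $\beta=0$, and only $\widetilde O(SAH^2/\varepsilon^2)$ for fixed $\beta\ne0$.

**Proof sketch.** Full proofs are in Appendix B. As noted in [1], the lack of closed forms for ERM values is an obstacle to richer hard instances. We avoid it by prescribing the value function and solving for the rewards, as in reward shaping [15].

For $b\lesssim p$, we use random walks on paths of length $k$, similar to RiverSwim [16]. At many states, one hidden action has a slightly better drift. The losses from wrong choices add up along the path, and the cost per pair is $H^2\tau/\varepsilon^2$, where $\tau\asymp k^2/p$ is the time needed to cross it. We can take $\tau$ as large as $\min\{H,1/b\}$, up to a constant, so $1/b$ acts as a second horizon.

For $b\gtrsim p$, a jump of probability about $p$ leads to the top of a ladder, which the process then descends. The ladder is high enough that exponential tilting makes the jump frequent. An error in the jump probability is then paid about $H/(1+\ell/b)$ times.

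## 8 Concluding Remarks

The exponential cost of recursive ERM requires exponentially rare transitions. For fixed $p$ and long horizons, risk neutrality is the hardest case of policy learning, up to a logarithm, and MB-RS-QVI is near-optimal for every $\beta$.

For value learning with $b\ll p$, a gap between $\sqrt{\Psi/p}$ and $\Psi$ remains. An adaptive learner might estimate values without identifying most of the good actions, and we do not know which bound is tight. We have also not determined the exact logarithmic factor, and our lower bounds do not cover parameters outside (5).

## References

[1] O. Mortensen, M. S. Talebi. Recursive entropic risk optimization in discounted MDPs: Sample complexity bounds with a generative model. arXiv:2506.00286.

[2] A. Bahrami, O. Mortensen, M. S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931.

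[3] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[4] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.

[5] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

[6] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.

[7] E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 2003.

[8] O. Mortensen, M. S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763.

[9] A. Essakine, C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.

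[10] Z. Deng, S. Khan, S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. arXiv:2503.08934.

[11] L. Shi, Y. Chi. Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. *JMLR*, 2024.

[12] S. Wang, N. Si, J. Blanchet, Z. Zhou. Sample complexity of variance-reduced distributionally robust Q-learning. arXiv:2305.18420.

[13] Y. Wang, Z. Deng, N. D. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.

[14] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

[15] A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[16] A. L. Strehl, M. L. Littman. An analysis of model-based interval estimation for Markov decision processes. *JCSS*, 2008.

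[17] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

## Appendix A. Analysis of MB-RS-QVI: Missing Proofs

### A.1 Proof of Lemma 3

Expectations and variances are under $P$ unless marked with a hat. Let $\alpha=6\sqrt{L/N}$, so that
$$\alpha^2\le\frac{36}{C_1}\min\Big\{\frac{\theta^2}{\Psi_0},\,p\Big\}.\tag{6}$$
Every function $f$ satisfies $|f-\mathbb Ef|\le\sqrt{\operatorname{Var}(f)/p}$ on the support of $P$. For fixed $f$, Bernstein's inequality therefore gives, with probability at least $1-2e^{-L}$,
$$|\widehat{\mathbb E}f-\mathbb Ef|\le\sqrt{\frac{2L\operatorname{Var}f}{N}}+\frac{2L}{3N}\sqrt{\frac{\operatorname{Var}f}{p}}\le\frac\alpha2\sqrt{\operatorname{Var}f}.$$
For $\beta\ne0$, apply this to $Y=e^{-\beta(v-\rho_\beta(v;P))}$. We have $\mathbb EY=1$, hence $Y\le1/p$ on the support and $\operatorname{Var}Y\le1/p$. So $|\widehat{\mathbb E}Y-1|\le1/2$, and
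$$\mathrm{err}:=|\rho_\beta(v;\widehat P)-\rho_\beta(v;P)|=\frac{|\log\widehat{\mathbb E}Y|}{b}\le\frac\alpha b\sqrt{\operatorname{Var}Y}.\tag{7}$$
By (1), the two *gaps* $\rho_{\beta-\lambda}(v;P)-\rho_\beta(v;P)$ and $\rho_\beta(v;P)-\rho_{\beta+\lambda}(v;P)$ are nonnegative. We show that each is at least $\mathrm{err}-\theta$ when $C_1$ is large.

**Case 1: $b\le\min\{p,1/H\}$.** Here $\Psi_0=H$. Take $\lambda=\theta/(8H)$. Since $Y$ is an $eb$-Lipschitz function of $v$, we have $\mathrm{err}\le e\alpha\sqrt{\operatorname{Var}v}$. For $\beta=0$ this follows by taking $f=v$.

For $|t|\le2/H$, the tilted law has density at least $e^{-2}$, so $\operatorname{Var}_tv\ge e^{-2}\operatorname{Var}v$. By (1), both gaps are at least $\lambda\operatorname{Var}(v)/16$. Moreover,
$$\mathrm{err}\le\lambda\operatorname{Var}(v)/16+4e^2\alpha^2/\lambda,$$
and the last term is at most $\theta$ by (6).

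**Case 2: $b>\ell$.** Here $\Psi_0\ge1/(4pb^2)$. By (6) and (7), $\mathrm{err}\le\alpha/(b\sqrt p)\le\theta$. Take $\lambda=0$.

**Case 3: $1/H<b\le p$, or $p<b\le\ell$.** Put
$$z=4+\ell/3,\qquad t=\min\{\theta,1/z\},\qquad\lambda=tb.$$
We first check that
$$\frac1{pz^2}+\frac{e^{3z/2}}b\lesssim\Psi_0,\qquad\alpha^2\Psi_0\lesssim\frac{t^2}{C_1}.\tag{8}$$
If $b\le p$, then $\Psi_0=1/b\ge1/p$, $z\le5$ and $t\asymp\theta$, which gives both claims. If $b>p$, then $\Psi_0\asymp1/(pz^2)$ and $b/p\ge e^\ell/4$. The first claim follows because $\ell^2e^{-\ell/2}$ is bounded. The second follows from (6), using its first entry when $t=\theta$ and its second when $t=1/z$.

Let $\chi(y)=t+(1-t)y-y^{1-t}\ge0$ and $G=\mathbb E\chi(Y)=1-\mathbb EY^{1-t}$. For $x>0$,
$$\rho_{x\beta}(v;P)-\rho_\beta(v;P)=-\frac{\log\mathbb EY^x}{x\beta}.$$
Cauchy–Schwarz gives $\log\mathbb EY^{1+t}\ge-\log\mathbb EY^{1-t}\ge G$. Hence both gaps are at least $G/(2b)$.

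Next we bound $\operatorname{Var}Y$ in terms of $G$. We have $\chi(1)=\chi'(1)=0$, and $\chi''(y)=t(1-t)y^{-1-t}\ge\frac t2e^{-3z/2}$ on $(0,e^z]$. On that interval,
$$(y-1)^2\le4e^{3z/2}\chi(y)/t.$$
For $y>e^z$, the bounds $tz\le1$ and $z\ge4$ give
$$\chi(y)/y\ge1-t-e^{-tz}\ge tz/4.$$
Since all atoms have mass at least $p$,
$$\mathbb E\big[Y^2\mathbf 1_{Y>e^z}\big]\le\frac1p\Big(\mathbb E\big[Y\mathbf 1_{Y>e^z}\big]\Big)^2\le\frac1p\Big(\frac{4G}{tz}\Big)^2.$$
Substituting these bounds into (7) gives
$$b\cdot\mathrm{err}\le2\alpha e^{3z/4}\sqrt{\frac Gt}+\frac{4\alpha G}{tz\sqrt p}\le\frac G4+\frac{4\alpha^2e^{3z/2}}t+\frac{4\alpha G}{tz\sqrt p}.$$
By (8), for large $C_1$ the middle term is at most $bt$ and the last is at most $G/4$. Thus $\mathrm{err}\le G/(2b)+\theta$. ∎

### A.2 Proof of Lemma 4

Let $m_s=\widehat\rho_{s,\pi(s)}(v)$. Take $\phi_+$ convex and piecewise linear on $\mathbb R$, with $\phi_+(0)=0$ and with slope multiplied by $e^{2\eta}$ at each distinct point $m_s$. Choose its slopes in $[e^{-\theta/2},1]$ if $\beta\ge0$, and in $[1,e^{\theta/2}]$ if $\beta<0$. This is a $\theta$-distortion. By concavity or convexity of $u_\beta$, respectively, each slope $r$ satisfies $u_\beta(rx)\ge ru_\beta(x)$ for all $x$.

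Fix $s$. Let $X=v-m_s$, and let $r$ be the left slope at $m_s$. Convexity gives $\phi_+(v)-\phi_+(m_s)\ge re^{2\eta}X_+-rX_-$. With expectations taken at $(s,\pi(s))$,
$$\mathbb E\,u_\beta\big(\phi_+(v)-\phi_+(m_s)\big)\ge r\Big(e^{2\eta}\,\mathbb E[u_\beta(X)_+]-\mathbb E[u_\beta(X)_-]\Big)\ge re^\eta\,\widehat{\mathbb E}u_\beta(X)=0.$$
This is the first inequality of (3).

For the second, take $\phi_-$ concave, divide its slope by $e^{2\eta}$ at each point, and interchange the two slope ranges. The same computation applies with the inequalities reversed. ∎

## Appendix B. Proofs of Lower Bounds

We assume (5), with $C$ large and $c$ small. In particular $\gamma\ge1/2$. States not used by a construction are absorbing and have reward zero.

### B.1 Change of Measure

The following is a standard argument; compare [17].

**Lemma 5.** Let $M_0,\dots,M_n$ have the same rewards, and let $M_j$ differ from $M_0$ only on a set $Z_j$ of pairs, with the $Z_j$ disjoint. Suppose an algorithm makes at most $t$ calls to $\bigcup_jZ_j$. If $\mathrm{KL}(P^0_z\|P^j_z)\le d$ for all $j$ and $z\in Z_j$, then for any events $E_j$,
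$$\frac1n\sum_{j=1}^n\big(\mathbb P_j(E_j)-\mathbb P_0(E_j)\big)\le\sqrt{\frac{td}{2n}}.$$
If $d$ instead bounds the total variation distances, the same holds with right-hand side $td/n$.

*Proof.* Let $T_j$ count the calls to $Z_j$. In the first case, the chain rule and Pinsker's inequality bound the $j$th difference by $\sqrt{d\,\mathbb E_0T_j/2}$. In the second, couple the two runs maximally at each call. While the runs agree, each call to $Z_j$ separates them with probability at most $d$, so the difference is at most $d\,\mathbb E_0T_j$. Average over $j$, using $\sum_jT_j\le t$ and Jensen's inequality. ∎

Let $E_j$ be the event that the output is $\varepsilon$-accurate for $M_j$. For MDPs in $\mathbb M_p$, we obtain $T\gtrsim n/d$ in each of two situations.

- **(V)** The algorithm is value-correct, and $\|V_j^*-V_0^*\|>2\varepsilon$ for all $j\ge1$. The average difference is then at least $0.9-0.1$.
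- **(P)** The algorithm is policy-correct, and $M_1,\dots,M_n$ split into groups of size at least two, with no policy $\varepsilon$-optimal for two members of a group. The average difference is then at least $0.9-0.5$.

### B.2 Rivers: the Case $b\le p/32$

**Construction.** Here (5) gives $H\ge32/p$. Set
$$q=2p,\qquad k=\min\Big\{S,\Big\lfloor\tfrac14\sqrt{q\min\{H,1/b\}}\Big\rfloor\Big\},\qquad\tau=\frac{k^2}q,\qquad\eta=\frac{4\cdot10^5\,\varepsilon}{kH}.$$
Then $k\ge2$, $\tau\asymp\Psi$, $\tau\le\min\{H,1/b\}/16$ and $k\eta\le1/2$.

Use $\lfloor S/k\rfloor$ disjoint *rivers*, each with states $1,\dots,k$. A *good* action moves left with probability $q$, moves right with probability $q$, and otherwise stays. Moves beyond an endpoint are replaced by staying. A *bad* action moves right with probability $q(1-\eta)$ instead, and the difference is added to the probability of staying.

The *middle* states are those with $k/4\le i\le3k/4$. Each river has at least $k/3$ of them. Each middle state has exactly one good action, and all actions at other states are good. All nonzero probabilities are at least $p$. Bounding KL by the $\chi^2$ divergence gives
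$$\mathrm{KL}(\text{bad}\,\|\,\text{good})\le d:=2q\eta^2.$$

Define $v$ by
$$v(1)=H/2,\qquad v(i+1)-v(i)=\Delta_i:=\frac{\min\{i,k-i\}}{16q}.$$
Its span is at most $\tau/32\le\min\{H,1/b\}/512$. Let $X=v(s')-v(i)$ be the increment under a good action at $i$. Then $|\mathbb EX|\le1/16$ and $\mathbb EX^2\le\tau/512$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give $|\rho_\beta(X)-\mathbb EX|\le b\,\mathbb EX^2$. So $y_*(i):=\rho_\beta(X)$ satisfies $|y_*(i)|\le1/8$. Give every action at $i$ the reward
$$R(i)=v(i)/H-\gamma y_*(i)\in[0,1].$$
Then $v$ satisfies the Bellman equation of the good actions.

The derivative of $\rho_\beta(X)$ with respect to the probability of moving right is $u_\beta(\Delta_i)/\mathbb Ee^{-\beta X}\ge\Delta_i/2$. A bad action therefore lowers $\rho_\beta(X)$ by at least
$$q\eta\Delta_i/2\ge\eta k/128.\tag{9}$$
In particular, $V^*=v$ on every river.

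**Lemma 6.** A $2\varepsilon$-optimal policy chooses bad actions at no more than one tenth of the middle states of each river.

*Proof.* Fix a river, and let $W$ be the transition matrix of the policy $\pi$ on it. It is reversible with respect to the weights $\mu(1)=1$, $\mu(i+1)=\mu(i)W(i,i+1)/q$. These lie in $[1/2,1]$, since $k\eta\le1/2$.

Let $g(i)$ be the decrease in $\rho_\beta(X)$ caused by the chosen action. It is zero for a good action and satisfies (9) for a bad one. Put
$$D=v-V^\pi\in[0,2\varepsilon],\qquad y=\frac{V^\pi/H-R}\gamma=y_*-\frac D{\gamma H}.$$

Suppose $\beta\ne0$, and let $U=e^{-\beta V^\pi}$ and $U_*=e^{-\beta v}$. The Bellman equations read
$$WU=e^{-\beta y}U,\qquad WU_*=e^{-\beta(y_*-g)}U_*.\tag{10}$$
Since $|y|\le2$, we have $|WU-U|\le4bU$. Reversibility gives
$$q\mu(i+1)\big(U(i+1)-U(i)\big)=\sum_{j\le i}\mu(j)(WU-U)(j).$$
Hence $|U(i+1)-U(i)|\le8bk\max U/q$. Summing over $i$,
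$$\max U-\min U\le8b\tau\max U\le\tfrac12\max U.$$

Reversibility also gives $\sum_i\mu U\,(WU_*)=\sum_i\mu U_*\,(WU)$. Substituting (10), we obtain the exact identity
$$\sum_i\nu(i)F(g(i))=\sum_i\nu(i)F\Big(\frac{D(i)}{\gamma H}\Big),\qquad F(x)=\frac{e^{\beta x}-1}\beta,\quad\nu=\mu Ue^{-\beta(v+y_*)}.\tag{11}$$
The values of $v+y_*$ lie between $\min v$ and $\max v$. Thus $\max\nu/\min\nu\le4e^{1/512}\le5$. For $\beta=0$, stationarity gives $\sum\mu y=\sum\mu(y_*-g)=0$, which is (11) with $\nu=\mu$ and $F(x)=x$.

The function $F$ is increasing, and $x/2\le F(x)\le2x$ for $0\le x\le1/b$. If $\pi$ makes $m$ bad choices, then (9) and (11) give
$$m\,\frac{\eta k}{256}\le5k\cdot\frac{8\varepsilon}H.$$
By the choice of $\eta$, $m\le k/30$. ∎

**Policy learning.** There are $n\ge S/6$ middle states in total. Choose their good actions independently and uniformly. By Lemma 6, a correct algorithm identifies an expected fraction of at least $0.81$ of them.

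Let $t=10T/n$. Fix a middle state $s$, and condition on the good actions elsewhere. Abort the algorithm if it is about to exceed $t$ calls at $s$. Apply Lemma 5 to the $A$ choices of good action at $s$, with $M_0$ having only bad actions there. The probability of finishing and choosing correctly at $s$ is at most $1/A+\sqrt{td/(2A)}$.

In the original algorithm, at most $n/10$ states receive more than $t$ calls. Averaging over $s$ gives
$$0.81\le\frac12+\frac1{10}+\sqrt{\frac{td}{2A}}.$$
Thus $T\gtrsim SA/d\asymp SAH^2\Psi/\varepsilon^2$.

**Value learning.** Let $M_0$ have only bad actions at all middle states. For each river and each action $a$, form an alternative in which $a$ is good throughout that river. On that river, the alternative has optimal value $v$, while $V_0^*$ is the value of an all-bad policy. So Lemma 6 gives (V). There are $A\lfloor S/k\rfloor$ alternatives, and hence
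$$T\gtrsim\frac{SA}{kd}\asymp\frac{SAH^2\sqrt{\Psi/p}}{\varepsilon^2}.$$

Both bounds are at least of order $SA/p$, since $\Psi\gtrsim1/p$. This proves Theorems 2 and 3 for $b\le p/32$.

### B.3 Ladders: the Case $b>p/32$

In this range $\Psi\lesssim1/(p(b+\ell)^2)$. It suffices to prove, for both learning problems,
$$T\gtrsim\frac{SA}p\qquad\text{and}\qquad T\gtrsim\frac{SAH^2}{p(b+\ell)^2\varepsilon^2}.\tag{12}$$

**The first bound.** Take one absorbing state. At every other state, each action either stays with certainty or *leaks* to the absorbing state with probability $p$, staying otherwise. If $\beta<0$, the reward is 1 at the absorbing state and 0 elsewhere. If $\beta>0$, interchange these rewards.

The absolute difference in value between leaking and staying is the fixed point of the increasing contraction
$$f(x)=\frac\gamma b\log\big((1-p)e^{bx}+pe^{bH}\big).$$
By (5), $e^{bH/2}\ge e^{b+\ell}\ge1+(e^b-1)/p$. Hence $f(H/2)\ge\gamma(H/2+1)\ge H/2$, and the difference is at least $H/2>2\varepsilon$.

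Let all actions in $M_0$ be of the worse kind, and let each alternative switch one pair to the better kind. Both (V) and (P) hold, with alternatives grouped by state. The total variation distance is $p$, so $T\gtrsim SA/p$.

**Construction for the second bound.** Set
$$q=2p,\qquad\omega=\min\{b,1\},\qquad h=\log\Big(1+\frac\omega{4q}\Big),$$
$$w=\begin{cases}1,&b\ge1,\\ \max\{p,b/2\},&b<1,\end{cases}\qquad k=1+\Big\lceil\frac{4wh}b\Big\rceil.$$
These definitions give
$$\max\{p,\omega/2\}\le w\le32\omega,\qquad h\le\min\{\ell,\log(1/p)\},\qquad\frac{wh}k\le\frac b4,\qquad\frac{kb}w\lesssim b+\ell,$$
and $2\le k\le2+128h$. By (5), we have $2k\le S$ and $H\ge60k/w$. Put
$$\eta=\frac{10^4\,kb\varepsilon}{\omega H}\lesssim\frac{(b+\ell)\varepsilon}H.$$
If $\eta>1/2$, the second bound in (12) follows from the first. So assume $\eta\le1/2$.

The MDP $M_0$ consists of $\lfloor S/(2k)\rfloor$ *ladders*. Each has ground states $x_1,\dots,x_k$ of height zero and rungs $y_1,\dots,y_k$, where $y_i$ has height $ih/k$. Write $y_0=x_1$.

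- At $x_i$, action 1 moves to $x_{\min\{i+1,k\}}$ with certainty.
- At $x_i$, every other action *jumps* to $y_k$ with probability $q$ and otherwise stays.
- At $y_i$ with $i\ge1$, every action moves to $y_{i-1}$ with probability $w$ and otherwise stays.

Let $\sigma=-\operatorname{sign}\beta$, and define
$$v(s)=\frac H2+\frac\sigma b\operatorname{height}(s),\qquad R(s,a)=v(s)-\gamma\rho_{s,a}(v).$$
To check that the rewards are valid, note that
$$\rho_{s,a}(v)-v(s)=\frac\sigma b\log\mathbb E\,e^{\operatorname{height}(s')-\operatorname{height}(s)}.$$
The logarithm is 0 for a ground move and $\log(1+\omega/4)$ for a jump. On a rung it lies in $[-wh/k,0]$, by Jensen's inequality. So $|\rho_{s,a}(v)-v(s)|\le1/4$. Also $h/b\le k/(4w)\le H/4$, and therefore $R\in[0,1]$. Every policy has value $v$ in $M_0$.

For each jump pair $j$, let $M_j$ change that pair's jump probability to $q'=q(1+\sigma\eta)$, keeping the rewards. There are at least $SA/8$ alternatives, all in $\mathbb M_p$. The KL divergence is at most
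$$\frac{(q\eta)^2}{q'(1-q')}\le d:=4q\eta^2.$$
At the pair $j$, the change raises $\rho(v)$ by
$$\frac1b\bigg|\log\frac{1+(1+\sigma\eta)\omega/4}{1+\omega/4}\bigg|\ge\frac{\eta\omega}{6b}.\tag{13}$$

**Lemma 7.** In the ladder containing $j$, $V_j^*(x_1)\ge v(x_1)+3\varepsilon$.

*Proof.* Write $j=(x_i,a)$. Let $\pi$ walk from $x_1$ to $x_i$ and then play $a$. The cycle
$$y_k\to\dots\to y_1\to x_1\to\dots\to x_i\to y_k$$
is closed under $\pi$. Let $\operatorname{dist}(s)\le2k$ be the number of edges from $s$ to $x_i$ along it, and put
$$\zeta=\frac{60\varepsilon}{wH},\qquad D(s)=4\varepsilon-\zeta\operatorname{dist}(s).$$
Then $k\zeta\le\varepsilon$, so $D(x_1)\ge3\varepsilon$. Also $2bk\zeta\le\eta\le1$. By (2), it suffices to show that $J_\pi(v+D)\ge v+D$ on the cycle in $M_j$.

Each state $s$ on the cycle either stays or moves to its successor $s^+$. Let $\widetilde w$ be the probability of moving under the law tilted by $e^{-\beta v}$. Let $r=D(s^+)-D(s)$, so that $b|r|\le1$. Then
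$$\rho_{s,\pi(s)}(v+D)-\rho_{s,\pi(s)}(v)-D(s)=\frac\sigma b\log\big(1-\widetilde w+\widetilde we^{\sigma br}\big).$$
The right side vanishes at $r=0$, and its derivative lies in $[\widetilde w/e,\,e\widetilde w]$ for $b|r|\le1$.

Suppose $s\ne x_i$, so that $r=\zeta$. Either the move is deterministic, or $w<1$ and $h/k\le1/2$. In both cases $\widetilde w\ge w/e$. Thus
$$J_\pi(v+D)(s)-(v+D)(s)\ge-\frac{4\varepsilon}H+\frac{\gamma w\zeta}{e^2}\ge\Big(\frac{30}{e^2}-4\Big)\frac\varepsilon H>0.$$

At $s=x_i$, we have $-2k\zeta\le r\le0$ and $\widetilde w\le q'e^h\le\frac32(q+\omega/4)\le4w$. Including the gain (13), the same difference is at least
$$-\frac{4\varepsilon}H+\gamma\Big(\frac{\eta\omega}{6b}-8ewk\zeta\Big)=\frac\varepsilon H\Big(\gamma k\Big(\frac{10^4}6-480e\Big)-4\Big)>0.\qquad∎$$

Lemma 7 gives (V). For (P), observe that a policy started at $x_1$ uses at most one jump pair, namely the first one it selects along the ground. Unless that pair is $j$, its value at $x_1$ in $M_j$ is $v(x_1)$, so it is not $\varepsilon$-optimal. Thus no policy is $\varepsilon$-optimal for two alternatives from the same ladder, and each ladder has $k(A-1)\ge2$ alternatives.

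For both learning problems we conclude that
$$T\gtrsim\frac{SA}{q\eta^2}\gtrsim\frac{SAH^2}{p(b+\ell)^2\varepsilon^2}.$$
This establishes (12) and completes the proofs of Theorems 2 and 3. ∎
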